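# Exact parameter ranges of optimized Schwarz methods for nonlinear heat conduction with thermal contact resistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimized Schwarz methods (OSMs) for composites with thermal contact resistance (TCR) have been analyzed for linear materials, but are also applied when the conductivity depends on the temperature. We determine which constant Robin parameters $\tau_{12},\tau_{21}$ remain safe in this case. We consider two Lipschitz subdomains in dimension $d=2,3$, a constant TCR $R_c$, mixed boundary conditions, and bounded, uniformly positive conductivities $\kappa_i(x,T)$ with a bounded derivative that is continuous in $T$. The OSM converges for all such problems and all initial guesses if and only if $(1/\tau_{12},1/\tau_{21})$ lies in an explicit triangle. It converges locally at every solution with gradient in $L^r$, $r>d$, if and only if this point lies in a half-disc around the triangle. Outside the half-disc, convergence already fails for planar problems with conductivities $\kappa_i(T)$. Between the two sets, it fails for three-dimensional problems with several materials in a subdomain. For the standard Robin condition, both criteria reduce to $1/R_c\le p<2/R_c$. For perfect contact, no choice of parameters works for all problems.

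**Key words.** Optimized Schwarz method, thermal contact resistance, temperature-dependent conductivity, $L^1$ contraction, periodic orbits

## 1. Introduction

Two effects complicate heat conduction in composites. Imperfect contact makes the temperature jump across an interface, and the conductivity of each component varies with the temperature. Devices such as thermal rectifiers rely on both.

Nonoverlapping domain decomposition treats each component separately. Lions [9] coupled the subproblems by Robin conditions, and tuning the Robin parameters gives the OSM [7, 8]. Zhang, Zhang, Wang and Xu [15] extended the OSM to interfaces with a TCR $R_c$. For linear problems and a common Robin parameter $p$, they proved convergence for $0<p<1/R_c$ by energy estimates, and for $0<p<2/R_c$ on half-planes by Fourier analysis. They also optimized a scaled Robin condition, and applied it numerically to a rectifier with temperature-dependent conductivities. The choice $p=1/R_c$ iterates on the physical interface law, as was done for linear membrane problems in [10].

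The nonlinear theory concerns perfect contact. Engström and Hansen [6] proved convergence for monotone equations such as the $p$-Laplace equation, but the operator $-\nabla\cdot(\kappa(T)\nabla T)$ is in general not monotone. For this operator, Berninger, Kornhuber and Sander [1] proved convergence in one dimension, and reported experiments suggesting an extension to higher dimensions. The linearized Robin schemes of [11, 14] for Richards' equation converge under a restriction on the time step.

We ask whether the TCR can make the OSM reliable for *every* temperature dependence, and for which parameters. Put $s_1=1/\tau_{12}$ and $s_2=1/\tau_{21}$. For the class of problems in Section 2.1, the main findings are as follows.

1. Convergence from all initial guesses holds for all problems exactly in the triangle $s_1,s_2\le R_c<s_1+s_2$.

2. Local convergence holds at all regular solutions exactly in the half-disc $s_1^2+s_2^2\le R_c(s_1+s_2)$, $R_c<s_1+s_2$.

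3. For the standard Robin condition, the exact range is $1/R_c\le p<2/R_c$, even among planar problems with conductivities $\kappa_i(T)$. This range is disjoint from the one covered by the energy estimate in [15].

4. For $R_c=0$ and any Robin parameters, Lions' method fails on some planar problem with conductivities $\kappa_i(T)$ and mixed boundary conditions. Hence the one-dimensional theory of [1] has no unconditional extension to this class.

Our $L^1$ estimates adapt the truncation arguments of [2, 3]. The triangle is the set on which the update is a convex combination. This is analogous to the special role of the backward Euler method in non-Euclidean contractivity [12]. Loss of contractivity does not by itself prevent convergence, however, so sharpness requires the construction of nonconvergent iterations.

Section 2 states the model and the algorithm and proves convergence. Section 3 shows that both parameter ranges are sharp. Section 4 gives an explicit rate and applies it to the rectifier. Section 5 concludes.

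## 2. Model problem and algorithm

### 2.1. Model problem

Let $\Omega_1,\Omega_2\subset\mathbb R^d$, $d\in\{2,3\}$, be disjoint, bounded, connected Lipschitz domains. The interface $\Gamma$ is nonempty and relatively open in both boundaries. For $i=1,2$ we consider

$$-\nabla\cdot(\kappa_i(x,T_i)\nabla T_i)+c_iT_i=f_i\ \text{ in }\Omega_i,\qquad T_i=T_{D,i}\ \text{ on }\Gamma_{D,i}.\tag{2.1}$$

Here $\Gamma_{D,i}\subset\partial\Omega_i\setminus\Gamma$ has positive measure. The rest of $\partial\Omega_i\setminus\Gamma$, if any, is insulated. With $q_i=\boldsymbol n_i\cdot\kappa_i\nabla T_i$ and a constant $R_c\ge0$, the interface condition is

$$q_1=-q_2,\qquad T_1-T_2=R_cq_2\qquad\text{on }\Gamma.\tag{2.2}$$

The problem is called *admissible* if $f_i\in L^2(\Omega_i)$, $0\le c_i\in L^\infty(\Omega_i)$, $T_{D,i}\in H^1(\Omega_i)$, and $\kappa_i$ is measurable in $x$ and $C^1$ in $T$, with $\kappa_i$ and $\partial_T\kappa_i$ bounded and $\kappa_i\ge\kappa_i^0>0$.

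Solutions are understood weakly, with $T_i\in H^1(\Omega_i)$ and $q_i\in L^2(\Gamma)$. A solution is *regular* if $\nabla T_i\in L^r(\Omega_i)$ for some $r>d$. We write $V_i=\{v\in H^1(\Omega_i):v=0\text{ on }\Gamma_{D,i}\}$, and denote the norms of $L^1(\Gamma)$ and $L^2(\Gamma)$ by $\|\cdot\|_1$ and $\|\cdot\|_2$.

### 2.2. Optimized Schwarz method

For constants $\tau_{12},\tau_{21}>0$ and $j=3-i$, the OSM of [15] solves (2.1) with the transmission condition

$$q_i^n+\tau_{ij}T_i^n=(-1+\tau_{ij}R_c)q_j^{n-1}+\tau_{ij}T_j^{n-1}.$$

The *standard Robin* condition is $\tau_{12}=\tau_{21}=p$. Put $s_i=1/\tau_{ij}$ and $g_i^{n-1}=T_i^n+s_iq_i^n$. Then $T_i^n$ solves the following subproblem with $g=g_i^{n-1}$: find $T\in T_{D,i}+V_i$ such that

$$\int_{\Omega_i}\big(\kappa_i(x,T)\nabla T\cdot\nabla v+c_iTv-f_iv\big)+\frac1{s_i}\int_\Gamma(T-g)v=0\qquad\forall v\in V_i.\tag{2.3}$$

With $J_i(g):=T|_\Gamma$, the algorithm reads

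$$g_i^n=F_i(g_j^{n-1}),\qquad F_i:=\alpha_iI+(1-\alpha_i)J_j,\qquad \alpha_i:=\frac{R_c-s_i}{s_j}.\tag{2.4}$$

Thus $g_1^{n+2}=\Phi(g_1^n)$ with $\Phi:=F_1\circ F_2$. We set $\gamma:=\alpha_1\alpha_2$.

Adding the two stationary transmission conditions gives $(s_1+s_2-R_c)(q_1+q_2)=0$. If $s_1+s_2\ne R_c$, the fixed points of $\Phi$ therefore correspond exactly to the solutions $T_i^*$ of (2.1)–(2.2), through $g_i^*=T_i^*+s_iq_i^*$.

The OSM *converges globally* if $g_i^n\to g_i^*$ in $L^2(\Gamma)$ for all $g_1^0,g_2^0\in L^2(\Gamma)$. It *converges locally* if this holds for all initial guesses in an $L^2$ neighborhood of $(g_1^*,g_2^*)$. The two relevant sets of pairs $s_1,s_2>0$ are

$$\mathcal G:=\{s_1,s_2\le R_c<s_1+s_2\}=\{0\le\alpha_1,\alpha_2<1\},$$

$$\mathcal H:=\{s_1^2+s_2^2\le R_c(s_1+s_2),\ R_c<s_1+s_2\}=\{\alpha_1,\alpha_2<1,\ \alpha_1+\alpha_2\ge0\}.$$

The set $\mathcal G$ is the triangle with vertices $(R_c,0)$, $(0,R_c)$ and $(R_c,R_c)$. The set $\mathcal H$ is the half-disc erected on its hypotenuse. Both are empty if $R_c=0$.

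### 2.3. Convergence analysis via $L^1$ estimates

We state the basic estimate for complex functions, since it will also be applied to eigenfunctions.

**Lemma 2.1 (Strict $L^1$ estimate).** *Let $a\in L^\infty(\Omega_i)$ with $a\ge\kappa_i^0$, let $b\in L^2(\Omega_i;\mathbb R^d)$, $\operatorname{Re}\zeta>0$ and $\psi\in L^2(\Gamma)$. Suppose that a complex $u\in V_i$ satisfies $bu\in L^2$ and*

$$\int_{\Omega_i}\big((a\nabla u+bu)\cdot\nabla\bar v+c_iu\bar v\big)+\int_\Gamma(\zeta u-\psi)\bar v=0\qquad\forall v\in V_i.\tag{2.5}$$

*Then either $u=0$ and $\psi=0$, or $\operatorname{Re}\zeta\,\|u\|_1<\|\psi\|_1$.*

*Proof.* Assume $\|\psi\|_1\le\operatorname{Re}\zeta\,\|u\|_1$. Take $v=v_\varepsilon:=u/\max(|u|,\varepsilon)$ and pass to real parts. The reaction term is nonnegative.

Where $|u|\ge\varepsilon$, we have $u=|u|v$ and $\operatorname{Re}(v\nabla\bar v)=0$. The real part of the gradient term there equals $a|u||\nabla v|^2\ge0$. On $Z_\varepsilon=\{0<|u|<\varepsilon\}$, Young's inequality bounds it from below by $\kappa_i^0|\nabla u|^2/(2\varepsilon)-\varepsilon|b|^2/(2\kappa_i^0)$. On the interface, our assumption gives

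$$\operatorname{Re}\int_\Gamma(\psi-\zeta u)\bar v\le\operatorname{Re}\zeta\int_\Gamma|u|(1-|v|)\le\varepsilon\operatorname{Re}\zeta\,\big|\{x\in\Gamma:0<|u|<\varepsilon\}\big|.$$

Dividing by $\varepsilon$, we obtain

$$\int_{\Omega_i}\big|\nabla|v_\varepsilon|\big|^2\le\varepsilon^{-2}\int_{Z_\varepsilon}|\nabla u|^2\le C\int_{Z_\varepsilon}|b|^2+C\big|\{x\in\Gamma:0<|u|<\varepsilon\}\big|\longrightarrow0.$$

By Poincaré's inequality, $v_\varepsilon\to0$ in $L^2(\Omega_i)$. Since $|v_\varepsilon|\to1$ wherever $u\neq0$, it follows that $u=0$. The traces of $V_i$ are dense in $L^2(\Gamma)$, so $\psi=0$ as well. □

**Lemma 2.2 (Subdomain problem).** *For each $g\in L^2(\Gamma)$, problem (2.3) has a unique solution $T$, which depends continuously on $g$ in $H^1(\Omega_i)$. Moreover,*

$$\|J_i(g)-J_i(g')\|_1<\|g-g'\|_1\qquad\text{for }g\ne g',\tag{2.6}$$

*and there are constants $\vartheta<1$ and $C$ such that*

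$$\|J_i(g)\|_2\le\vartheta\|g\|_2+C,\qquad\|T\|_{H^1(\Omega_i)}\le C(1+\|g\|_2).\tag{2.7}$$

*Proof.* Testing with $y=T-T_{D,i}$ gives

$$\tfrac12s_i\kappa_i^0\|\nabla y\|_{L^2}^2+\|y\|_2^2\le C+\|g-T_{D,i}\|_2\|y\|_2.$$

The trace and Poincaré inequalities then yield (2.7). The same bounds hold when the temperature in $\kappa_i$ is frozen, so Schauder's theorem gives existence.

Let $T,T'$ be solutions for $g,g'$. Then $e=T-T'$ satisfies (2.5) with $\zeta=1/s_i$, $\psi=(g-g')/s_i$ and

$$a=\kappa_i(x,T),\qquad b=\Big(\int_0^1\partial_T\kappa_i(x,T'+te)\,dt\Big)\nabla T'.\tag{2.8}$$

Lemma 2.1 now gives both uniqueness and (2.6).

Finally, let $g_k\to g$. By (2.7) and uniqueness, the solutions $T_k$ converge to $T$ weakly in $H^1$ and strongly in $L^2$. Dominated convergence gives $(\kappa_i(x,T_k)-\kappa_i(x,T))\nabla T\to0$ in $L^2$. Testing the difference of the equations with $T_k-T$ then gives strong convergence in $H^1$. □

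**Theorem 2.3 (Global convergence).** *Let $(s_1,s_2)\in\mathcal G$. Every admissible problem has a unique solution, and the OSM converges globally. In particular, $T_i^n\to T_i^*$ in $H^1(\Omega_i)$.*

*Proof.* Since $0\le\alpha_i<1$, each $F_i$ inherits (2.6) and the first bound in (2.7), with a new $\vartheta<1$. Hence every orbit of $\Phi$ is bounded in $L^2(\Gamma)$.

By (2.7) and the compactness of the trace, $\Psi:=\Phi-\gamma I$ maps bounded sets to relatively compact sets. Since $0\le\gamma<1$, the formula

$$\Phi^m(g)=\gamma^mg+\sum_{k<m}\gamma^{m-1-k}\Psi(\Phi^k(g))$$

shows that each orbit is relatively compact in $L^2(\Gamma)$.

Edelstein's theorem [5] concerns a self-map of a metric space that strictly decreases all nonzero distances. It states that if an orbit has a convergent subsequence, then the whole orbit converges to the unique fixed point. We apply it to $\Phi$ on $L^2(\Gamma)$, equipped with the $L^1$ metric. Relative compactness upgrades the convergence to $L^2(\Gamma)$, and Lemma 2.2 completes the proof. □

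### 2.4. Convergence analysis via linearization

Outside $\mathcal G$, the update is no longer a convex combination. We show that one negative weight $\alpha_i$ is harmless near the solution, provided that the other weight compensates for it.

**Lemma 2.4 (Derivative of the subdomain solver).** *At a regular solution, $J_i:L^2(\Gamma)\to L^2(\Gamma)$ has a compact Fréchet derivative $A_i$ at $g_i^*$. It is given by $A_i\varphi=u|_\Gamma$, where $u$ solves (2.5) with*

$$a=\kappa_i(x,T_i^*),\qquad b=\partial_T\kappa_i(x,T_i^*)\nabla T_i^*,\qquad\zeta=1/s_i,\qquad\psi=\varphi/s_i.$$

*Proof.* Since $r>d$, the embedding $H^1\subset L^{2r/(r-2)}$ is compact. The linear problem is thus a compact perturbation of a coercive one. By Lemma 2.1 and the Fredholm alternative, it is well posed. The operator $A_i$ is compact because the trace is.

Let $0\neq\varphi_k\to0$, and let $e_k$ be the difference of the solutions for $g_i^*+\varphi_k$ and $g_i^*$. Put $u_k=e_k/\|\varphi_k\|_2$ and $\hat\varphi_k=\varphi_k/\|\varphi_k\|_2$. Then $u_k$ solves (2.5) with $\psi=\hat\varphi_k/s_i$ and coefficients $a_k,b_k$ given by (2.8) for $T'=T_i^*$. Along a subsequence, $a_k\to a$ boundedly almost everywhere and $b_k\to b$ in $L^r$. Hence $b_kw_k\to bw$ in $L^2$ whenever $w_k\rightharpoonup w$ in $H^1$.

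Suppose that $\|u_k\|_{H^1}\to\infty$ along a subsequence. Every weak limit of $w_k=u_k/\|u_k\|_{H^1}$ solves the homogeneous linear problem, and so vanishes. Testing with $w_k$ then gives $w_k\to0$ in $H^1$, a contradiction.

Thus $u_k$ is bounded. Along a further subsequence, $\hat\varphi_k\rightharpoonup\varphi$, and $u_k$ converges weakly to the linear solution for $\varphi$. By compactness, both $u_k|_\Gamma$ and $A_i\hat\varphi_k$ converge strongly to $A_i\varphi$. Their difference tends to zero, which proves differentiability. □

**Lemma 2.5 (A scalar inequality).** *Let $(s_1,s_2)\in\mathcal H\setminus\mathcal G$, and put $\zeta_i(z)=(1-\alpha_iz)/(1-\gamma z)$. For $|z|\le1$ we have $\operatorname{Re}\zeta_i(z)>0$ and*

$$\operatorname{Re}\zeta_1(z)\,\operatorname{Re}\zeta_2(z)\ge\frac{(1-\alpha_1)(1-\alpha_2)|z|}{|1-\gamma z|^2}.\tag{2.9}$$

*Proof.* Here $|\alpha_i|<1$ and $-1<\gamma<0$. The map $\zeta_i$ sends the closed unit disc to the disc whose diameter has the positive endpoints $\zeta_i(1)$ and $\zeta_i(-1)$. Hence $\operatorname{Re}\zeta_i>0$.

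For $|z|=1$ and $t=\operatorname{Re}z$, inequality (2.9) is equivalent to $Q(t)\ge0$, where

$$Q(t)=\prod_{i=1}^2\big[1+\alpha_i\gamma-(\alpha_i+\gamma)t\big]-(1-\alpha_1)(1-\alpha_2)(1+\gamma^2-2\gamma t).$$

This quadratic is concave, since its leading coefficient is $\gamma(1+\alpha_1)(1+\alpha_2)<0$. Furthermore,

$$Q(1)=0,\qquad Q(-1)=2(1+\gamma)^2(\alpha_1+\alpha_2)\ge0.$$

So (2.9) holds on the circle. It extends to the disc by the maximum principle, because $\log|z(1-\gamma z)^{-2}|-\sum_i\log\operatorname{Re}\zeta_i$ is subharmonic. □

**Theorem 2.6 (Local convergence).** *Let $(s_1,s_2)\in\mathcal H$. At every regular solution of an admissible problem, the OSM converges locally at a geometric rate.*

*Proof.* The derivative of $\Phi$ at $g_1^*$ is

$$M=\big(\alpha_1I+(1-\alpha_1)A_2\big)\big(\alpha_2I+(1-\alpha_2)A_1\big).\tag{2.10}$$

It suffices to show that the spectral radius of $M$ is less than one. Indeed, $\|M\|<1$ in an equivalent norm in that case, and differentiability at the fixed point gives the claim. Since $M-\gamma I$ is compact and $|\gamma|<1$, we only need to exclude eigenvalues $\mu$ with $|\mu|\ge1$.

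In $\mathcal G$, Lemma 2.1 gives $\|M\varphi\|_1<\|\varphi\|_1$ for $\varphi\neq0$, which excludes them.

In $\mathcal H\setminus\mathcal G$, suppose that $M\varphi_1=\mu\varphi_1$ with $\varphi_1\ne0$, and put $z=1/\mu$. Set

$$u_1=A_1\varphi_1,\qquad\varphi_2=\alpha_2\varphi_1+(1-\alpha_2)u_1,\qquad u_2=A_2\varphi_2.$$

Then $\varphi_1=z(\alpha_1\varphi_2+(1-\alpha_1)u_2)$. Solving for $\varphi_1,\varphi_2$ gives

$$u_1-\varphi_1=\zeta_1u_1-\frac{z(1-\alpha_1)}{1-\gamma z}u_2,\qquad u_2-\varphi_2=\zeta_2u_2-\frac{1-\alpha_2}{1-\gamma z}u_1.$$

The functions $u_1,u_2$ do not both vanish, since $\varphi_1\ne0$. Insert these identities into the linearized subproblems and apply Lemma 2.1 with $\zeta=\zeta_i/s_i$. If one of $u_1,u_2$ vanished, so would the other. Hence both are nonzero, and

$$\operatorname{Re}\zeta_1\|u_1\|_1<\frac{|z|(1-\alpha_1)}{|1-\gamma z|}\|u_2\|_1,\qquad\operatorname{Re}\zeta_2\|u_2\|_1<\frac{1-\alpha_2}{|1-\gamma z|}\|u_1\|_1.$$

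The product of these inequalities contradicts (2.9). □

## 3. Sharpness of the parameter ranges

All examples in this section have $c_i=0$.

### 3.1. Divergence outside the half-disc

We first remove the parameters that already fail for linear problems.

**Lemma 3.1 (Linear obstructions).** *If $s_1+s_2\le R_c$ or $\min_i\alpha_i<-1$, then local convergence fails for a planar problem with constant conductivities.*

*Proof.* Take $\Omega_1=(-1,0)\times(0,1)$ and $\Omega_2=(0,1)^2$, with zero source and zero Dirichlet data on the outer boundary. The map $J_i$ multiplies $\sin\pi x_2$ by $t_i=(1+s_i\kappa_i\pi\coth\pi)^{-1}$, which can be any number in $(0,1)$. Hence $\Phi$ multiplies this function by

$$\rho=[\alpha_1+(1-\alpha_1)t_2]\,[\alpha_2+(1-\alpha_2)t_1].$$

If $s_1+s_2\le R_c$, then both $\alpha_i\ge1$, and $\rho\ge1$. If $\alpha_1<-1$, then $\rho<-1$ for $t_2$ near $0$ and $t_1$ near $1$. The case $\alpha_2<-1$ is symmetric. □

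The remaining parameters outside $\mathcal H$ are handled by a ratchet. We arrange four highly conducting rooms in a ring, in such a way that the linearized solver of each room passes an error on in one direction only.

**Theorem 3.2 (Two-cycles near the solution).** *Let $R_c\ge0$, $-1\le\alpha_1,\alpha_2<1$ and $\alpha_1+\alpha_2<0$. There is an admissible problem on two polygons, with smooth conductivities $\kappa_i(T)$ and a smooth solution, such that $\Phi$ has orbits of period two in every neighborhood of $g_1^*$.*

*Proof.* **Step 1: the problem.** Define the rooms

$$B_0=(-1,0)\times(0,3),\qquad B_2=(-1,0)\times(4,7),$$

$$B_1=(0,1)\times(2,5),\qquad B_3=\big((0,3)\times(0,7)\big)\setminus\big([0,2]\times[1,6]\big).$$

For $0<\varepsilon<1/2$, join them by thin corridors:

$$\Omega_1=B_0\cup B_2\cup\big((-1,-1+\varepsilon^2)\times(-1,5)\big),\qquad\Omega_2=B_1\cup B_3\cup\big((\tfrac12,4)\times(2,2+\varepsilon^2)\big).$$

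The Dirichlet boundaries are the corridor ends $x_2=-1$ and $x_1=4$. The interface consists of the segments $\Gamma_j=\{0\}\times(2j,2j+1)$, $j=0,\dots,3$. With indices modulo 4, the room $B_j$ touches $\Gamma_j$, its *inlet*, and $\Gamma_{j+1}$, its *outlet*.

Let $\chi$ be smooth, equal to $j$ on $[2j,2j+1]$, and constant on $(-\infty,1]$ and on $[6,\infty)$. Put $T^*=\chi(x_2)$. Every horizontal side lies at a height where $\chi'=0$, so the normal derivative of $T^*$ vanishes on both boundaries.

For $t\ge1$, choose smooth positive functions $\kappa_i(T)$, constant for large $|T|$, such that for $|T-j|\le1/4$,

$$\kappa_i(T)=\begin{cases}t\varepsilon^{-2}&\text{if }\Gamma_j\text{ is an inlet of a room in }\Omega_i,\\ t\varepsilon^{-1}&\text{if }\Gamma_j\text{ is an outlet of a room in }\Omega_i.\end{cases}$$

Set $f_i=-\nabla\cdot(\kappa_i(T^*)\nabla T^*)$ and $T_{D,i}=T^*$. Then $T^*$ solves (2.1)–(2.2) for every $R_c$, and $g_i^*=T^*|_\Gamma$.

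**Step 2: the iteration is affine near the solution.** Let $m=\varepsilon$ on the inlets and $m=1$ on the outlets of $\Omega_i$. For $\varphi\in L^2(\Gamma)$, let $y\in V_i$ solve

$$\frac t\varepsilon\int_{\Omega_i}\nabla y\cdot\nabla v+\frac1{s_i}\int_\Gamma(my-\varphi)v=0\qquad\forall v\in V_i,\tag{3.1}$$

and put $A_i\varphi=my|_\Gamma$. Since $d=2$, Stampacchia's truncation argument [13] gives $\|y\|_{L^\infty}\le C_{\varepsilon,t}\|\varphi\|_2$. Thus $|my|\le1/4$ on $\Gamma$ when $\|\varphi\|_2$ is small.

Let $K_i$ be a primitive of $\kappa_i$, and put $T=K_i^{-1}(K_i(T^*)+t\varepsilon^{-1}y)$. Then $T=T^*+my$ on $\Gamma$, and $T$ solves (2.3) with $g=g_i^*+\varphi$. Consequently, for small $\varphi$ we have the exact identity

$$\Phi(g_1^*+\varphi)=g_1^*+M_{\varepsilon,t}\varphi,$$

where $M_{\varepsilon,t}$ is given by (2.10).

**Step 3: the limit $\varepsilon\to0$ for $t=1$.** Let $\|\varphi\|_2\le1$. Test (3.1) with $y$, and use the trace and Poincaré inequalities on the fixed rooms. This gives

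$$\varepsilon^{-1}\|\nabla y\|_{L^2(\Omega_i)}^2+\|y\|_{L^2(\text{outlets})}^2\le C.$$

So $y$ is within $O(\sqrt\varepsilon)$ of a bounded constant $y_j$ in $H^1(B_j)$.

Next, take $v=1$ on $B_j$, $v=0$ on the other room and on $\Gamma_{D,i}$, and $v$ affine along the corridor pieces outside the rooms. Then $\|\nabla v\|_{L^2}\le\sqrt2\,\varepsilon$, and (3.1) gives $y_j=\int_{\Gamma_j\cup\Gamma_{j+1}}\varphi+O(\sqrt\varepsilon)$. Writing $e_j=\mathbf 1_{\Gamma_j}$, we conclude that in operator norm

$$A_i\to P_i,\qquad P_i\varphi:=\sum_{B_j\subset\Omega_i}\Big(\int_{\Gamma_j\cup\Gamma_{j+1}}\varphi\Big)e_{j+1}.$$

Let $M_0$ be the corresponding limit of $M_{\varepsilon,1}$. The range of $M_0-\gamma I$ lies in $E=\operatorname{span}\{e_j\}$. This space splits into two invariant planes, with bases $(e_0\pm e_2,\ e_1\pm e_3)$. On these planes $M_0$ has the matrices

$$\begin{pmatrix}1&\pm(1-\alpha_1)\\0&\alpha_1\end{pmatrix}\begin{pmatrix}\alpha_2&0\\1-\alpha_2&1\end{pmatrix}.\tag{3.2}$$

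Their determinant is $\gamma$, and their trace is $\alpha_1+\alpha_2\pm(1-\alpha_1)(1-\alpha_2)$. The hypotheses imply $\gamma>-1$. Therefore

$$\det\big((I+M_0)|_E\big)=2(1+\gamma)\cdot2(\alpha_1+\alpha_2)<0.$$

**Step 4: an eigenvalue $-1$.** The operator $(I+M_{\varepsilon,t})/(1+\gamma)$ is a compact perturbation of the identity. The Leray–Schauder degree of such an operator on the unit ball is constant along norm-continuous paths of invertible operators. For a finite-rank perturbation, it is the sign of the determinant [4, §8]. By Step 3, the degree is $-1$ for $t=1$ and some small $\varepsilon$, which we now fix.

By (3.1), $A_i$ is norm-continuous in $t$ and tends to zero as $t\to\infty$. So the degree is $+1$ for large $t$. Hence, for some $t$, there is a real $\varphi\ne0$ with $M_{\varepsilon,t}\varphi=-\varphi$. By Step 2,

$$\Phi^k(g_1^*+\lambda\varphi)=g_1^*+(-1)^k\lambda\varphi$$

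for all small $\lambda$ and all $k$. The temperatures oscillate as well, because $A_1\varphi=0$ would force $y=0$ and $\varphi=0$ in (3.1). □

**Remark 3.3.** Lions' original method has $R_c=0$ and $s_1=s_2$, so that $\alpha_1=\alpha_2=-1$. The matrix (3.2) with the minus sign then has the eigenvalue $-3-2\sqrt2$. For $t=1$ and small $\varepsilon$, some small errors therefore grow by a factor of about $5.8$ every two iterations.

### 3.2. Oscillation between the triangle and the half-disc

In $\mathcal H\setminus\mathcal G$, regular solutions are stable by Theorem 2.6, so no linearization at such a solution can show failure. We instead construct a periodic orbit for a finite network and then realize the network as a composite.

Let $X$ be a finite set of nodes, and let $\circ$ be an additional node held at the temperature $u_\circ=0$. Given smooth, nondecreasing Lipschitz functions $K_{\nu\omega}=K_{\omega\nu}$, define

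$$\mathcal A(u)_\nu=\sum_{\omega\in X\cup\{\circ\},\ \omega\ne\nu}\big(K_{\nu\omega}(u_\nu)-K_{\nu\omega}(u_\omega)\big),\qquad u\in\mathbb R^X.$$

The map $u\mapsto u+\mathcal A(u)$ is injective. To see this, multiply the $\nu$th component of $\mathcal A(u)-\mathcal A(u')$ by $\operatorname{sgn}(u_\nu-u_\nu')$ and sum over $\nu$. Each edge contributes a nonnegative amount.

**Lemma 3.4 (A periodic network).** *For each $a\in(0,1)$ there are a network $\mathcal A$ with compactly supported $K_{\nu\omega}''$, a vector $b\in\mathbb R^X$, a number $\eta\in(0,1)$, and nonconstant periodic sequences $u(n),g(n)\in\mathbb R^X$ such that*

$$u(n)+\mathcal A(u(n))=g(n)+b,\qquad g(n+1)=(1+a)u(n)-a\,g(n).\tag{3.3}$$

*Moreover, $\mathcal A(u(n)+v)=\mathcal A(u(n))+\eta v$ for all small $v$.*

*Proof.* **Step 1: the sequences.** Put $\beta=a/2$, and fix $N\ge7$ with $\beta(N-3)>1$. Let

$$X=\{(k,m):2\le k\le N-2,\ m\in\mathbb Z_N\}.$$

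Choose $\eta\in(0,1)$ so small that

$$1+\beta(N-3)\ge2+3\eta|X|.\tag{3.4}$$

For $\nu=(k,m)$, let $S=\{m,\dots,m+k-1\}\subset\mathbb Z_N$ and $y(n)=\mathbf 1_S(n)-\beta\mathbf 1_S(n-1)$. Define

$$U_\nu(n)=y(n)+a\,y(n-1),\qquad Q_\nu(n)=y(n-1)-y(n),\qquad G_\nu=U_\nu+Q_\nu.$$

Then $G_\nu(n)=(1+a)y(n-1)$, and hence $G_\nu(n+1)=(1+a)U_\nu(n)-aG_\nu(n)$. The values of $U_\nu$ are as follows.

| $n$ | $m+1$ | $m+2,\dots,m+k-1$ | $m$ | $m+k$ | all others | $m+k+1$ |
|---|---|---|---|---|---|---|
| $U_\nu(n)$ | $1+a-\beta$ | $(1+a)(1-\beta)$ | $1$ | $a-\beta-a\beta$ | $0$ | $-a\beta$ |

Since $0<\beta<a/(1+a)$ and $a<1$, these values lie in $(-1,2)$ and decrease strictly from left to right. Thus the four sets

$$\{m+1\},\qquad S\setminus\{m\},\qquad S\cup\{m+k\},\qquad\{m+k+1\}^c$$

are superlevel sets of $U_\nu$. Write $\equiv$ for equality of sequences up to an additive constant. A direct calculation gives

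$$Q_\nu-\eta U_\nu\equiv\Big[\mathbf 1_{S\setminus\{m\}}+\mathbf 1_{S\cup\{m+k\}}+\beta\mathbf 1_{\{m+1\}}+\beta\mathbf 1_{\{m+k+1\}^c}\Big]-\Big[2\cdot\mathbf 1_S+\eta\sum_{l\in\mathbb Z_N}(U_\nu(l)+1)\mathbf 1_{\{l\}}\Big].\tag{3.5}$$

We call the first bracket the *supply* of $\nu$ and the second its *demand*. Both are nonnegative combinations of indicator functions.

We rewrite the demand at the two extreme values of $k$. For $k=2$, replace one copy of $\mathbf 1_S$ by $\mathbf 1_{\{m\}}+\mathbf 1_{\{m+1\}}$. For $k=N-2$, replace one copy by $\mathbf 1_{\{m-2\}^c}+\mathbf 1_{\{m-1\}^c}$. Neither change affects (3.5).

**Step 2: supply covers demand.** For each set, we add up its coefficients over all nodes.

| Set | Total supply | Total demand |
|---|---|---|
| interval of length $3,\dots,N-3$ | $2$ | $2$ |
| interval of length $2$ or $N-2$ | $1$ | $1$ |
| single point | $1+\beta(N-3)$ | at most $2+3\eta\lvert X\rvert$ |
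| complement of a point | $1+\beta(N-3)$ | $2$ |

By (3.4), the supply of each set can be distributed among the nodes so that every demand is met exactly. We send the surplus to $\circ$.

What $\nu$ sends to $\omega$ is a nonnegative combination of indicators of superlevel sets of $U_\nu$. It can therefore be written as $\phi_{\nu\omega}(U_\nu(n))$ with $\phi_{\nu\omega}$ nondecreasing. We choose $\phi_{\nu\omega}$ smooth, constant near each value of $U_\nu$, and constant on $(-\infty,-1]$ and on $[2,\infty)$. Anything that a node sends to itself cancels, so (3.5) becomes

$$Q_\nu\equiv\eta U_\nu+\sum_{\omega\in X\cup\{\circ\},\,\omega\ne\nu}\phi_{\nu\omega}(U_\nu)-\sum_{\omega\in X,\,\omega\ne\nu}\phi_{\omega\nu}(U_\omega).\tag{3.6}$$

**Step 3: the edge laws.** Choose offsets $o_\nu$ at mutual distances of at least 4. Put $u(n)=o+U(n)$ and $g(n)=o+G(n)$, and define

$$K_{\nu\omega}(T)=\phi_{\nu\omega}(T-o_\nu)+\phi_{\omega\nu}(T-o_\omega),\qquad K_{\nu\circ}(T)=\phi_{\nu\circ}(T-o_\nu)+\eta T.$$

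Because the offsets are far apart,

$$K_{\nu\omega}(u_\nu)-K_{\nu\omega}(u_\omega)\equiv\phi_{\nu\omega}(U_\nu)-\phi_{\omega\nu}(U_\omega).$$

So (3.6) says that $\mathcal A(u(n))=Q(n)+b$ for a fixed vector $b$, which gives (3.3). The last assertion holds because every $\phi_{\nu\omega}$ is constant near the points at which it is evaluated. □

**Theorem 3.5 (Persistent oscillation).** *Let $(s_1,s_2)\in\mathcal H\setminus\mathcal G$. There is an admissible three-dimensional problem, whose conductivities are piecewise independent of $x$, for which the OSM fails to converge from a nonempty open set of initial guesses.*

*Proof.* By symmetry we may assume that $\alpha_1=-a$ with $0<a\le\alpha_2<1$. Take the network of Lemma 3.4.

**Step 1: the composite.** For each $\nu\in X$, place a unit cube $C_\nu\subset\{x_1>0\}$ with one face $\Gamma_\nu$ in the plane $x_1=0$. The cubes have disjoint closures. Join each pair of cubes by a tube attached to their back faces. Attach to each cube one more tube $\{\nu,\circ\}$, whose free end is held at temperature zero. In three dimensions, the tubes can be chosen with disjoint closures and so that the resulting domain $\Omega_2$ is Lipschitz. Let $\Omega_1$ be its mirror image, and let $\Gamma=\bigcup_\nu\Gamma_\nu$.

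In the tube $\{\nu,\omega\}$, consider the harmonic function that equals $1$ at the $\nu$-end and $0$ at the other end, with insulated sides. Let $\ell_{\nu\omega}>0$ be its Dirichlet energy. Set

$$\kappa_2=\varepsilon^{-1}\ \text{ in the cubes},\qquad\kappa_2=\frac{K_{\nu\omega}'(T)}{s_2\ell_{\nu\omega}}+\varepsilon\ \text{ in the tube }\{\nu,\omega\}.$$

Let $f_2=b_\nu/s_2$ in $C_\nu$ and $f_2=0$ in the tubes. In $\Omega_1$, use the same definitions with $K_{\nu\omega}=0$ and $b=0$.

We identify $\mathbb R^X$ with the functions that are constant on each $\Gamma_\nu$. Let $\Pi$ be the orthogonal projection of $L^2(\Gamma)$ onto this space.

**Step 2: the limit $\varepsilon\to0$.** Let $g_\varepsilon$ be bounded in $L^2(\Gamma)$ with $\Pi g_\varepsilon\to\bar g$, and let $T_\varepsilon$ solve (2.3) in $\Omega_2$. Testing with $T_\varepsilon$ and using Poincaré's inequality in the cubes gives

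$$\int_{\Omega_2}\kappa_2|\nabla T_\varepsilon|^2+\|T_\varepsilon\|_2^2\le C.$$

Along a subsequence, $T_\varepsilon$ therefore converges in $H^1(C_\nu)$ to a constant $u_\nu$.

In the tube $\{\nu,\omega\}$, put $W_\varepsilon=K_{\nu\omega}(T_\varepsilon)/(s_2\ell_{\nu\omega})+\varepsilon T_\varepsilon$, so that $\nabla W_\varepsilon=\kappa_2\nabla T_\varepsilon$. Since $\kappa_2$ is bounded there uniformly in $\varepsilon$, the functions $W_\varepsilon$ are bounded in $H^1$. Each weak limit has the constant end values $K_{\nu\omega}(u_\nu)/(s_2\ell_{\nu\omega})$ and $K_{\nu\omega}(u_\omega)/(s_2\ell_{\nu\omega})$.

Test (2.3) with the function that equals $1$ on $C_\nu$, equals the above harmonic functions in the adjacent tubes, and vanishes elsewhere. In the limit, we obtain

$$u+\mathcal A(u)=\bar g+b.$$

By injectivity and Lemma 3.4, there is $r_0>0$ such that $u=u(n)+(\bar g-g(n))/(1+\eta)$ whenever $\|\bar g-g(n)\|_2\le r_0$. The same limit argument in $\Omega_1$ gives $u=\bar g$. Since the sequence $g_\varepsilon$ was arbitrary,

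$$J_1(g)=\Pi g+o(1),\qquad J_2(g)=u(n)+\frac{\Pi(g-g(n))}{1+\eta}+o(1)$$

in $L^2(\Gamma)$, uniformly for $\|g-g(n)\|_2\le r_0$.

**Step 3: trapping.** Fix $0<r_1\le r_0/2$, and let $\mathcal B_n$ be the closed ball of radius $r_1$ around $g(n)$. Uniformly on $\mathcal B_n$, we have $F_2(g)=\Pi g+\alpha_2(I-\Pi)g+o(1)$. Using (3.3), we find

$$\Phi(g)-g(n+1)=\frac{1-a\eta}{1+\eta}\,\Pi(g-g(n))+\gamma(I-\Pi)(g-g(n))+o(1).$$

Both coefficients have modulus less than one. For small $\varepsilon$, it follows that $\Phi(\mathcal B_n)\subset\mathcal B_{n+1}$ for all $n$.

The sequences $g(n)$ and $u(n)$ are periodic and nonconstant. If $r_1$ is chosen small and then $\varepsilon$ is chosen small, neither the interface data nor the temperatures converge for any $g_1^0\in\mathcal B_0$. □

### 3.3. The exact ranges

**Theorem 3.6 (Exact parameter ranges).** *Let $R_c\ge0$ and $s_1,s_2>0$.*

1. *The OSM converges globally for every admissible problem that has a solution if and only if $(s_1,s_2)\in\mathcal G$.*
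2. *The OSM converges locally at every regular solution of every admissible problem if and only if $(s_1,s_2)\in\mathcal H$. This remains true if only planar problems with conductivities $\kappa_i(T)$ are considered.*

*Proof.* Sufficiency is given by Theorems 2.3 and 2.6. Every pair outside $\mathcal H$ satisfies the hypotheses of Lemma 3.1 or of Theorem 3.2, and these examples defeat both kinds of convergence. Theorem 3.5 covers $\mathcal H\setminus\mathcal G$. □

**Corollary 3.7 (Standard Robin and perfect contact).** *Consider all admissible problems, or only the planar ones with conductivities $\kappa_i(T)$.*

1. *For $R_c>0$, the standard Robin condition converges for all these problems if and only if $1/R_c\le p<2/R_c$. This holds both for global convergence and for local convergence at regular solutions.*
2. *If $R_c=0$, or if $\tau_{12},\tau_{21}<1/R_c$, then local convergence fails for one of these problems.*

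*Proof.* On the diagonal, $\alpha_1=\alpha_2=pR_c-1$, so $\mathcal G$ and $\mathcal H$ both reduce to $0\le pR_c-1<1$. In the second statement, both $\alpha_i$ are negative. □

**Remark 3.8.** Every pair of constants produced by the scaled Robin formula of [15] satisfies $s_1,s_2>R_c$, and so lies outside $\mathcal H$. Our counterexamples are constructed after the parameters have been fixed. They do not exclude good parameters tuned to a given problem. Nor do they cover the variant used for the rectifier in [15], in which the parameters are recomputed from the local temperature.

## 4. Application to the cylindrical thermal rectifier

When each subdomain consists of a single material, (2.6) can be made quantitative. Let $h_i\in V_i$ solve

$$s_i\kappa_i^0\int_{\Omega_i}\nabla h_i\cdot\nabla v+\int_\Gamma(h_i-1)v=0\qquad\forall v\in V_i.$$

The maximum principle gives $0\le h_i\le1$. Put $\theta_i=\|h_i\|_{L^\infty(\Gamma)}$.

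**Theorem 4.1 (Convergence factor).** *Consider an admissible problem with conductivities $\kappa_i(T)$. For all $s_1,s_2>0$, the map $\Phi$ is Lipschitz continuous in the $L^1(\Gamma)$ norm with constant*

$$\rho=\big(|\alpha_1|+|1-\alpha_1|\theta_2\big)\big(|\alpha_2|+|1-\alpha_2|\theta_1\big).$$

*Proof.* Let $T,T'$ solve (2.3) for $g,g'$. Put $e=T-T'$ and $w=K_i(T)-K_i(T')$, where $K_i$ is a primitive of $\kappa_i$. Then $w$ and $e$ have the same sign, and $|w|\ge\kappa_i^0|e|$.

Test the difference of the equations with $h_iw/\max(|w|,\varepsilon)$, discard the nonnegative volume terms, and let $\varepsilon\to0$. This gives

$$s_i\int_{\Omega_i}\nabla|w|\cdot\nabla h_i\le\int_\Gamma(|g-g'|-|e|)h_i.$$

By the definition of $h_i$, the left side equals $\int_\Gamma(1-h_i)|w|/\kappa_i^0$, which is at least $\int_\Gamma(1-h_i)|e|$. Hence $\|e\|_1\le\theta_i\|g-g'\|_1$, and the claim follows from (2.4). □

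For an annulus with interface radius $r_\Gamma$ and Dirichlet radius $r_D$, the function $h_i$ is radial, and

$$\theta_i=\Big(1+\frac{s_i\kappa_i^0}{r_\Gamma|\log(r_\Gamma/r_D)|}\Big)^{-1}.$$

The rectifier in [15] consists of a copper annulus with radii $0.05$ m and $0.1$ m, and an alumina annulus with radii $0.1$ m and $0.15$ m. Between $300$ K and $700$ K, the conductivities given there satisfy $\kappa_1>377$ and $\kappa_2>12.9$ in SI units. We extend them admissibly beyond this range, keeping these lower bounds.

For $p=1/R_c$ we have $\rho=\theta_1\theta_2$. In the forward case, $R_c=9.28\cdot10^{-5}$ and $\rho<0.65$. In the reverse case, $R_c=0.01552$ and $\rho<0.002$. These factors bound the reduction of the interface error in $L^1(\Gamma)$ over every two iterations, from any initial guess.

## 5. Conclusion

For admissible temperature-dependent conductivities, a positive TCR is what makes problem-independent Robin parameters possible. The parameters that guarantee global convergence form a triangle, and those that guarantee local convergence at regular solutions form a half-disc. Both sets scale with $R_c$ and disappear at perfect contact.

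Our nonlinear counterexamples have partly insulated boundaries and large conductivity ratios. The one in $\mathcal H\setminus\mathcal G$ also uses three dimensions and several materials per subdomain. We have not decided whether global convergence holds in part of $\mathcal H\setminus\mathcal G$ for planar problems or for conductivities $\kappa_i(T)$. This question does not affect the standard Robin condition.

## References

[1] H. Berninger, R. Kornhuber and O. Sander, *Convergence behaviour of Dirichlet–Neumann and Robin methods for a nonlinear transmission problem*, in Domain Decomposition Methods in Science and Engineering XIX, Springer, 2011.

[2] H. Brezis and W. A. Strauss, *Semi-linear second-order elliptic equations in $L^1$*, J. Math. Soc. Japan 25 (1973).

[3] J. Carrillo and M. Chipot, *On some nonlinear elliptic equations involving derivatives of the nonlinearity*, Proc. Roy. Soc. Edinburgh Sect. A 100 (1985).

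[4] K. Deimling, *Nonlinear Functional Analysis*, Springer, 1985.

[5] M. Edelstein, *On fixed and periodic points under contractive mappings*, J. London Math. Soc. 37 (1962).

[6] E. Engström and E. Hansen, *Convergence analysis of the nonoverlapping Robin–Robin method for nonlinear elliptic equations*, SIAM J. Numer. Anal. 60 (2022).

[7] M. J. Gander, *Optimized Schwarz methods*, SIAM J. Numer. Anal. 44 (2006).

[8] M. J. Gander and O. Dubois, *Optimized Schwarz methods for a diffusion problem with discontinuous coefficient*, Numer. Algorithms 69 (2015).

[9] P.-L. Lions, *On the Schwarz alternating method III: a variant for nonoverlapping subdomains*, in Third International Symposium on Domain Decomposition Methods for Partial Differential Equations, SIAM, 1990.

[10] A. Quarteroni, A. Veneziani and P. Zunino, *Mathematical and numerical modeling of solute dynamics in blood flow and arterial walls*, SIAM J. Numer. Anal. 39 (2002).

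[11] D. Seus, K. Mitra, I. S. Pop, F. A. Radu and C. Rohde, *A linear domain decomposition method for partially saturated flow in porous media*, Comput. Methods Appl. Mech. Engrg. 333 (2018).

[12] M. N. Spijker, *Contractivity in the numerical solution of initial value problems*, Numer. Math. 42 (1983).

[13] G. Stampacchia, *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus*, Ann. Inst. Fourier 15 (1965).

[14] Å. v.B. Synnevåg, W. M. Boon, F. A. Radu and S. E. Gasda, *Linear Robin-type domain decomposition scheme for mixed formulation of Richards' equation*, arXiv:2609.26478, 2026.

[15] H. Zhang, H. Zhang, Y. Wang and Y. Xu, *Heterogeneous optimized Schwarz methods for heat conduction in composites with thermal contact resistance*, arXiv:2508.06408, 2025.
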